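\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\Sp}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^\top}
\newcommand{\one}{\mathbf 1}

\title{Where Must Spherical Convexity of a Quadratic Function Be Tested?\\
At One Point of Each Face, up to an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolton and N\'emeth gave necessary conditions and sufficient conditions for $\ip{Ax}{x}+\ip{b}{x}$ to be geodesically convex on the intersection of the sphere with a cone. Their bounds on $b$ differ by a factor that grows with the dimension. We reduce the gap to an absolute constant, for every proper cone, every symmetric $A$ and every $b$ in the polar cone. The Hessian is tested at one point of each face of the two parts into which a hyperplane cuts the cone. If the test fails, the function is not convex; if it succeeds, the function becomes convex when $b$ is multiplied by $3.3$. When the smallest eigenvalue of $A$ is multiple, no cut is needed and the best factor is $3\sqrt3/4$. On the orthant and on the Lorentz cone we also allow arbitrary $b$. Deciding spherical convexity exactly is shown to be NP-hard. Nevertheless, we obtain exact characterizations for homogeneous functions on every proper cone and for all diagonal matrices on the orthant.
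\end{abstract}

\section{Introduction}

The starting point of this work is the main theorem of Bolton and N\'emeth \cite[Theorem~1]{BN}. It concerns the geodesic convexity of $\ip{Ax}{x}+\ip{b}{x}$ on the part of the unit sphere lying in a cone $K\subseteq\R^n$. Earlier, Ferreira and N\'emeth \cite{FN} had settled the case $b=0$ for the orthant and the Lorentz cone, and the hyperbolic version of the problem had been treated in \cite{FNZ}. For $b=0$, Alimisis and Vandereycken \cite{AV} give a ball around an extreme eigenvector on which convexity holds.

There are three reasons to look for a stronger theorem.
\begin{enumerate}
\item The known bounds are far apart. Let $K=\R^n_+$, let $A$ have positive entries, let $\sigma$ be the difference of its extreme eigenvalues and let $b=-(t,\dots,t)\tp$. By items (v) and (vi) of \cite[Theorem~1]{BN}, the inequality $t\ge2\sigma/\sqrt n$ is necessary and $t\ge2\sigma\sqrt n$ is sufficient. The second bound is easily lowered to $2\sigma$, but the spectrum alone gives nothing better: for $A=aa\tp$ with a positive unit vector $a$, the true threshold ranges from $2/\sqrt n$ to almost $2$.
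\item For $A\ne0$, the sufficient condition of that theorem requires $K\subseteq\R^n_+$. The equivalent conditions for general cones in \cite[Theorems~2 and~3]{BN} must be checked at every point of the domain.
\item The introduction of \cite{BN} asks how the components of $b$ constrain one another when one of them is positive. This was left open there even for diagonal matrices.
\end{enumerate}

Write $\kappa=3\sqrt3/4<1.3$. Our results are the following.
\begin{enumerate}
\item For every proper cone, every $A$ and every $b$ in the polar cone, one condition is both necessary for convexity with $b$ and sufficient for convexity with $(2+\kappa)b$ (Theorem~\ref{th:main}). It involves at most three points for each face of $K$, so it is finite for polyhedral cones. If the smallest eigenvalue of $A$ is multiple, one point per face suffices and the factor is $\kappa$.
\item On the orthant and on the Lorentz cone, the criterion extends to all $b$, with only the polar part of $b$ being rescaled (Corollary~\ref{cor:anyb}).
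\item The constant $\kappa$ is optimal, and any fixed set of test points achieving a constant factor on the orthant has exponential size (Proposition~\ref{prop:sharp}). The exact problem is NP-hard, and under the Exponential Time Hypothesis no polynomial-time criterion achieves a constant factor (Proposition~\ref{prop:hard}).
\item For $b=0$ the criterion is exact on every proper cone (Corollary~\ref{cor:hom}). For diagonal $A$ on the orthant we find all admissible $b$ in closed form (Theorem~\ref{th:diag}), which answers the question above for these matrices.
\end{enumerate}

Some of our tools are classical. On the orthant, the decomposition in Lemma~\ref{lem:dec} is a weighted layer-cake formula. Testing an operator on indicator functions goes back to Stein and Weiss \cite{SW}, and related reductions of Nash inequalities to conditions on subsets appear in \cite{BCLS}. The integral estimate in that lemma is an inequality of Carlson type, proved by Hardy's method \cite{Ha}. What we add is a decomposition valid in an arbitrary cone, and a convex function that controls the smallest eigenvalue of the Hessian (Lemma~\ref{lem:gauge}).

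The remaining sections are organized as follows.
\begin{itemize}
\item[-] Section 2 fixes the notation.
\item[-] Section 3 recalls the second order test for spherical convexity.
\item[-] Section 4 contains the results and their proofs.
\item[-] Section 5 lists what remains open.
\end{itemize}

\section{Basic terminology}

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, and $e^1,\dots,e^n$ is the standard basis of $\R^n$, with sum $\one$. The Euclidean norm is $\|\cdot\|$, the unit sphere is $\Sp$, and $w^\perp$ is the hyperplane orthogonal to $w\ne0$. We put $t_+=\max(t,0)$, componentwise for vectors. For $J\subseteq[n]$, the vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere.

The matrix $A\in\R^{n\times n}$ is always symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and principal submatrices $A_J$.

A closed convex cone $C$ is \emph{pointed} if $C\cap(-C)=\{0\}$, and \emph{proper} if it is pointed and has interior points. Its \emph{polar} is $C^\circ=\{b:\ip bz\le0\text{ for all }z\in C\}$ and its \emph{dual} is $C^*=-C^\circ$. A \emph{face} of $C$ is a convex subcone $F$ such that $y,z\in C$ and $y+z\in F$ imply $y,z\in F$. In particular, $C$ is a face of itself. Faces are closed, and each point of $C$ is in the relative interior of exactly one face. For a relative boundary point of a face $F$, that face is contained in $F$ and has smaller dimension \cite[Section~18]{Ro}.

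Let $b\in C^\circ$. For every face $F\ne\{0\}$ of $C$ we fix a minimizer $v_F$ of $\ip b\cdot$ on $\Sp\cap F$, and call it the \emph{test point} of $F$. If $b$ is not orthogonal to $F$, this is the normalized metric projection of $-b$ onto $F$. Otherwise any choice is allowed.

\section{Preliminaries on the sphere}

Let $K$ be a proper cone and define
\[
f_{A,b}:\Sp\cap\inte(K)\to\R,\qquad f_{A,b}(x)=\ip{Ax}x+\ip bx.
\]
We omit the constant term, which has no effect on convexity. The function is \emph{spherically convex} if it is convex along every minimal geodesic segment in its domain. For $v\in\Sp$ put
\[
\mu(v)=\min_{u\in\Sp\cap v^\perp}\ip{Au}u,\qquad h_A(v)=\ip{Av}v-\mu(v),
\]
and let $\ell_b(z)=-\frac12\ip bz$ for $z\in\R^n$. We drop the subscripts when they are clear. The next statement is \cite[Proposition~2]{BN}, which rests on \cite{FN}.

\begin{proposition}\label{prop:test}
The function $f_{A,b}$ is spherically convex if and only if
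\begin{equation}\label{eq:uv}
\ip{Av}v-\ip{Au}u\le\ell(v)\qquad\text{for all }v\in\Sp\cap K,\ u\in\Sp\cap v^\perp,
\end{equation}
that is, if and only if $h\le\ell$ on $\Sp\cap K$.
\end{proposition}

The inequality $h(v)\le\ell(v)$ says that the Riemannian Hessian at $v$ is positive semidefinite. With $P=I-vv\tp$, the number $\mu(v)$ is the smallest eigenvalue of $PAP+\lambda_nvv\tp$, so $h$ is continuous. Adding a multiple of $I$ to $A$ does not change $h$. Cauchy's interlacing theorem gives $\lambda_1\le\mu(v)\le\lambda_2$, and therefore
\begin{equation}\label{eq:inter}
h(v)\le\ip{(A-\lambda_1I)v}v,\qquad\text{with equality if }\lambda_1=\lambda_2.
\end{equation}

\section{Main results}

In this section $K$ is a proper cone and $\kappa=3\sqrt3/4$. The first lemma writes any point of a cone as a combination of test points, at a cost independent of the cone and of the dimension.

\begin{lemma}\label{lem:dec}
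Let $C$ be a pointed closed convex cone, $b\in C^\circ$ and $v\in\Sp\cap C$. There are test points $v^1,\dots,v^p$ of faces of $C$ and numbers $c_1,\dots,c_p>0$ such that
\[
v=\sum_{k=1}^pc_kv^k,\qquad\Bigl(\sum_{k=1}^pc_k\sqrt{\ell(v^k)}\Bigr)^2\le\kappa\,\ell(v).
\]
\end{lemma}

\begin{proof}
Put $z^1=v$. If $z^k\ne0$, let $F_k$ be the face containing $z^k$ in its relative interior, let $v^k=v_{F_k}$, and set
\[
c_k=\max\{c\ge0:z^k-cv^k\in F_k\},\qquad z^{k+1}=z^k-c_kv^k.
\]
The maximum exists because $F_k$ is closed and pointed, and it is positive. The point $z^{k+1}$ is on the relative boundary of $F_k$. Thus the faces are nested and their dimensions decrease, so $z^{p+1}=0$ for some $p$, and $v=\sum c_kv^k$.

The numbers $r_k=\ell(v^k)=\max_{\Sp\cap F_k}\ell$ are nonnegative and nonincreasing. Let $r_1,\dots,r_q$ be the positive ones. We may assume $q\ge1$, since otherwise both sides of the required inequality vanish. For $z\in F_k$ and $\varepsilon\ge0$ we have $\ell(v^k+\varepsilon z)\le r_k\|v^k+\varepsilon z\|$, with equality at $\varepsilon=0$. Differentiation gives
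\[
\ell(z)\le r_k\ip{v^k}z\qquad(z\in F_k).
\]
For $k\le q$ put $t_k=c_k/r_k$. Taking $z=z^{k+1}$ above, we find
\[
\|z^k\|^2-\|z^{k+1}\|^2=c_k^2+2c_k\ip{v^k}{z^{k+1}}\ge t_k^2r_k^2+2t_k\sum_{j=k+1}^qt_jr_j^2.
\]
Let $T_0=0$ and $T_j=t_1+\dots+t_j$. Summing over $k\le q$ yields $1\ge\sum_{j\le q}r_j^2(T_j^2-T_{j-1}^2)$. Define $G(t)=r_j^2$ on $(T_{j-1},T_j]$ and $G(t)=0$ for $t>T_q$. With $L=\ell(v)>0$, we then have
\[
\int_0^\infty tG(t)\,dt\le\frac12,\qquad\int_0^\infty G(t)\,dt=L,\qquad\int_0^\infty G(t)^{3/4}dt=\sum_{k=1}^pc_k\sqrt{r_k}.
\]
By H\"older's inequality,
\[
\int_0^\infty G^{3/4}dt\le\Bigl(\int_0^\infty(t+L^{-1})G\,dt\Bigr)^{3/4}\Bigl(\int_0^\infty\frac{dt}{(t+L^{-1})^3}\Bigr)^{1/4}\le\Bigl(\frac32\Bigr)^{3/4}\Bigl(\frac{L^2}2\Bigr)^{1/4}=\sqrt{\kappa L}.\qedhere
\]
\end{proof}

If $\lambda_1=\lambda_2$, then $h$ is the square of a seminorm by \eqref{eq:inter}, and Lemma~\ref{lem:dec} can be applied directly. If $\lambda_1<\lambda_2$, then $h$ changes sign, and the next lemma supplies a substitute for the seminorm. Its main point is that the set where $h\le0$ consists of two antipodal spherically convex sets.

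\begin{lemma}\label{lem:gauge}
Suppose that $\lambda_1=0$ and $\lambda_2=1$, and let $w\in\Sp$ satisfy $Aw=0$. There is a positively homogeneous, subadditive function $g$ on $w^\perp$, with $g(y)\ge\|y\|$, such that the following hold for every unit vector $v=xw+y$ with $x\ge0$ and $y\in w^\perp$.
\begin{enumerate}[(i)]
\item We have $h(v)\le0$ if and only if $x\ge g(y)$.
\item If $x<g(y)$, then
\[
g(y)^2-x^2\le h(v)\le\Bigl(1+\frac{\|y\|^2}{g(y)^2}\Bigr)\bigl(g(y)^2-x^2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\mu$ and $h$ to $\R^n\setminus\{0\}$ so that they are constant on rays. Put $g(0)=0$, which agrees with $h(w)=-1$. Fix $y\in w^\perp\setminus\{0\}$ and let
\[
m(x)=(x^2+\|y\|^2)\,\mu(xw+y)\qquad(x\ge0).
\]
This function is continuous and $m(0)=0$. For $x>0$, the vectors orthogonal to $xw+y$ are the multiples of the vectors $xe-\ip yew$ with $e\in\Sp\cap w^\perp$. Hence
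\begin{equation}\label{eq:m}
m(x)=\min_{e\in\Sp\cap w^\perp}\ip{Ae}e\,x^2\Bigl(1+\frac{\|y\|^2-\ip ye^2}{x^2+\ip ye^2}\Bigr).
\end{equation}
Here $\ip{Ae}e\ge1$ and $\ip ye^2\le\|y\|^2$. Consequently, $m(x)-x^2$ is nondecreasing and $m(x)/x^2$ is nonincreasing. In particular, $m$ increases strictly from $0$ to $\infty$, and we can define $g=g(y)>0$ by $m(g)=\ip{Ay}y$. Then
\[
(x^2+\|y\|^2)\,h(xw+y)=m(g)-m(x).
\]
This proves (i), also for vectors that are not normalized, and so $g$ is positively homogeneous. Taking $e=y/\|y\|$ in \eqref{eq:m} at $x=g$ shows that $g\ge\|y\|$. For $x<g$ the two monotonicity properties give
\[
g^2-x^2\le m(g)-m(x)\le\frac{m(g)}{g^2}(g^2-x^2).
\]
Since $\mu\le1$, we have $m(g)\le g^2+\|y\|^2$, and (ii) follows.

It remains to prove subadditivity. Let $z^i=x_iw+y^i$ with $y^i\in w^\perp$ and $x_i>g(y^i)$, for $i=1,2$. It is enough to show that $h(z^1+z^2)\le0$. Indeed, this means that $g(y^1+y^2)\le x_1+x_2$, and we may let $x_i$ decrease to $g(y^i)$.

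As $x_i>\|y^i\|$, both vectors make an angle less than $\pi/4$ with $w$. The angle $2\alpha$ between them is therefore less than $\pi/2$, and we may assume $\alpha>0$. Let $v(\theta)$, $|\theta|\le\alpha$, be the unit speed geodesic joining their directions. Then $h\le0$ at its endpoints. Choose $k>2$ with $k\alpha<\pi/2$. If $h$ is positive somewhere on the arc, then $h(v(\theta))/\cos k\theta$ attains a positive maximum $M$ at an interior point $\theta_0$.

Write $v=v(\theta_0)$ and $e=v'(\theta_0)$. Let $u\in\Sp\cap v^\perp$ attain $\mu(v)$, and put $c=\ip ue$. Since $u$ is an eigenvector of the compression of $A$ to $v^\perp$, we have $\ip{Au}e=c\mu(v)$. The vector $u(\theta)=u-ce+cv'(\theta)$ has unit length and is orthogonal to $v(\theta)$. Thus
\[
\varphi(\theta):=\ip{Av(\theta)}{v(\theta)}-\ip{Au(\theta)}{u(\theta)}\le h(v(\theta))\le M\cos k\theta,
\]
with equalities at $\theta_0$. It follows that $\varphi''(\theta_0)\le-k^2h(v)<-4h(v)$. On the other hand, $u'(\theta_0)=-cv$, $u''(\theta_0)=-ce$ and $\ip{Ae}e\ge\mu(v)$, so
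\[
\varphi''(\theta_0)=2\ip{Ae}e-2\ip{Av}v-2c^2\ip{Av}v+2c^2\mu(v)\ge-2(1+c^2)h(v)\ge-4h(v).
\]
This contradiction shows that $h\le0$ on the arc, which contains the direction of $z^1+z^2$.
\end{proof}

We can now state the main theorem. The assumption $b\in K^\circ$ ensures that enlarging $b$ preserves spherical convexity. When $\lambda_1=\lambda_2$ it is itself necessary for spherical convexity, by \eqref{eq:inter}.

\begin{theorem}\label{th:main}
Let $K$ be a proper cone, $A$ a symmetric matrix and $b\in K^\circ$.
\begin{enumerate}[(i)]
\item Consider the condition
\begin{equation}\label{eq:T1}
\ip{(A-\lambda_1I)v_F}{v_F}\le-\tfrac12\ip b{v_F}\qquad\text{for every face }F\ne\{0\}\text{ of }K.
\end{equation}
If \eqref{eq:T1} holds, then $f_{A,\kappa b}$ is spherically convex. If $\lambda_1=\lambda_2$ and $f_{A,b}$ is spherically convex, then \eqref{eq:T1} holds.
\item Let $w$ be a unit eigenvector for $\lambda_1$, let $K_\pm=\{z\in K:\pm\ip wz\ge0\}$, and consider the condition
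\begin{equation}\label{eq:T2}
h_A(v_F)\le-\tfrac12\ip b{v_F}\qquad\text{for every face }F\ne\{0\}\text{ of }K_+\text{ or of }K_-.
\end{equation}
Then
\[
f_{A,b}\text{ is spherically convex}\implies\eqref{eq:T2}\implies f_{A,(2+\kappa)b}\text{ is spherically convex}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both necessity statements follow from Proposition~\ref{prop:test} and \eqref{eq:inter}. For sufficiency, fix $v\in\Sp\cap K$.

(i) Apply Lemma~\ref{lem:dec} with $C=K$. The seminorm $N(z)=\ip{(A-\lambda_1I)z}z^{1/2}$ satisfies $N(v^k)\le\sqrt{\ell(v^k)}$ by \eqref{eq:T1}. Hence
\[
h(v)\le N(v)^2\le\Bigl(\sum_kc_kN(v^k)\Bigr)^2\le\kappa\,\ell(v).
\]

(ii) Changing the sign of $w$ if necessary, assume $v\in K_+$, and apply Lemma~\ref{lem:dec} with $C=K_+$. If $\lambda_1=\lambda_2$, the argument of (i) applies. Otherwise, subtract $\lambda_1I$ from $A$ and divide $A$ and $b$ by $\lambda_2-\lambda_1$, so that Lemma~\ref{lem:gauge} is available. This time define
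\[
N(xw+y)=(g(y)-x)_+\qquad(x\in\R,\ y\in w^\perp).
\]
This function is positively homogeneous and subadditive.

Suppose that $v^k=xw+y$ has $N(v^k)>0$. By \eqref{eq:T2} and Lemma~\ref{lem:gauge},
\[
\ell(v^k)\ge h(v^k)\ge N(v^k)\,(g(y)+x).
\]
The last factor is at least $\|y\|+x\ge1$, and it is also at least $N(v^k)$. Therefore $N(v^k)\le\ell(v^k)$ and $N(v^k)\le\sqrt{\ell(v^k)}$. These inequalities are trivial when $N(v^k)=0$. Subadditivity and Lemma~\ref{lem:dec} now give
\begin{equation}\label{eq:N}
N(v)\le\ell(v),\qquad N(v)^2\le\kappa\,\ell(v).
\end{equation}

Next, write $v=xw+y$ and $s=\|y\|$. We may assume $h(v)>0$. Then $g(y)>x$, and Lemma~\ref{lem:gauge} gives
\[
h(v)\le N(v)\,\Phi(g(y)),\qquad\text{where }\Phi(t)=(t+x)\Bigl(1+\frac{s^2}{t^2}\Bigr).
\]
For $t\ge1+x$ we have $s^2(t+x)/t^2\le2s^2/t\le2(1-x)$, so $\Phi(t)\le2+(t-x)$. In particular, $\Phi(1+x)\le3$. The value $\Phi(\max(x,s))$ equals $2(x+s)$ if $s\ge x$, and $2/x$ if $x>s$. In both cases it is at most $2\sqrt2<3$. Since $\Phi$ is convex on $(0,\infty)$, we conclude that
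\[
\Phi(t)\le2+\max(1,t-x)\qquad\text{for all }t\ge\max(x,s).
\]
Taking $t=g(y)$ and using \eqref{eq:N}, we obtain
\[
h(v)\le2N(v)+\max\bigl(N(v),N(v)^2\bigr)\le(2+\kappa)\,\ell(v).\qedhere
\]
\end{proof}

Every face of $K_+$ or $K_-$ has the form $F\cap K_+$, $F\cap K_-$ or $F\cap w^\perp$ for a face $F$ of $K$. Thus \eqref{eq:T2} uses at most three points for each face of $K$.

On the orthant, item (i) takes an explicit form. Its last assertion below shows that the necessary condition \cite[Theorem~1(v)]{BN} becomes sufficient, for every $A$, once it is imposed on all subsets of coordinates with the factor $\kappa$. It also contains \cite[Theorem~1(vi)]{BN}, because $\kappa<\sqrt n$.

\begin{corollary}\label{cor:orth}
Let $K=\R^n_+$, let $b$ have negative components, and put
\[
\Gamma=\max_{\emptyset\ne J\subseteq[n]}\frac{2\ip{(A-\lambda_1I)b_J}{b_J}}{\|b_J\|^3}.
\]
If $\Gamma\le1/\kappa$, then $f_{A,b}$ is spherically convex. If $\lambda_1=\lambda_2$ and $\Gamma>1$, then it is not. In particular, $f_{A,b}$ is spherically convex whenever $\|b_J\|\ge2\kappa[\lambda_{\max}(A_J)-\lambda_1]$ for all nonempty $J$.
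\end{corollary}

\begin{proof}
The test points are $-b_J/\|b_J\|$, so \eqref{eq:T1} reads $\Gamma\le1$. Apply Theorem~\ref{th:main}(i) to $b/\kappa$ and to $b$. For the last assertion use $\ip{Ab_J}{b_J}\le\lambda_{\max}(A_J)\|b_J\|^2$.
\end{proof}

For $b=0$ rescaling has no effect and the test becomes exact. The following form of it holds for all proper cones; the orthant and the Lorentz cone were characterized in \cite{FN}.

\begin{corollary}\label{cor:hom}
Suppose that $A$ is not a multiple of $I$. Then $f_{A,0}$ is spherically convex if and only if $\lambda_1$ is simple, it has an eigenvector $w\in K^*$, and $h(v)\le0$ for every unit vector $v$ on an extreme ray of $K$.
\end{corollary}

\begin{proof}
If $\lambda_1=\lambda_2$, then $h\le0$ on $\Sp\cap K$ forces $A=\lambda_1I$, by \eqref{eq:inter}. So let $\lambda_1<\lambda_2$, and normalize $A$ as in Lemma~\ref{lem:gauge}. The function $h$ is even, and it is nonpositive exactly at the unit vectors of $\Omega\cup(-\Omega)$, where $\Omega=\{xw+y:x\ge g(y)\}$. This is a convex cone meeting $w^\perp$ only at $0$. Since $\Sp\cap K$ is connected, spherical convexity means that $K\subseteq\Omega$ for one choice of the sign of $w$. As $K$ is generated by its extreme rays, this is the stated condition.
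\end{proof}

We next remove the assumption $b\in K^\circ$ for the two cones singled out in \cite{BN}. Suppose that $K\subseteq K^*$ and that
\begin{equation}\label{eq:frame}
b=\sum_{i=1}^r\eta_iq^i,\qquad\eta_1\ge\dots\ge\eta_r,\qquad\sum_{i=1}^r\ip{q^i}z\ge\|z\|\quad(z\in K),
\end{equation}
where $r\ge2$ and $q^1,\dots,q^r\in K$ are orthonormal. On the orthant every $b$ has such a representation, using the standard basis. The same holds on the Lorentz cone $\{(t,z)\in\R\times\R^{n-1}:t\ge\|z\|\}$, using the two vectors $(1,\pm p)/\sqrt2$ for a suitable unit vector $p$. If $\eta_1\le0$, then $b\in K^\circ$. The other case is covered by the following corollary.

\begin{corollary}\label{cor:anyb}
Assume $K\subseteq K^*$ and \eqref{eq:frame} with $\eta_1>0$. Put $\tilde A=A+\frac12\eta_1q^1(q^1)\tp$ and $\tilde b=b-\eta_1q^1$. If $f_{A,b}$ is spherically convex, then $\eta_1+\eta_2\le0$ and the pair $(\tilde A,\tilde b)$ satisfies \eqref{eq:T2}. Conversely, these two conditions imply that $f_{A,b'}$ is spherically convex for $b'=\eta_1q^1+(5+\kappa)\tilde b$.
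\end{corollary}

\begin{proof}
Note that $\eta_1+\eta_2\le0$ implies $\tilde b\in K^\circ$. Let $\gamma=\eta_1/2$, $v\in\Sp\cap K$ and $x=\ip{q^1}v\in[0,1]$. For $u\in\Sp\cap v^\perp$, Bessel's inequality gives $\ip{q^1}u^2\le1-x^2$. Therefore
\[
h_{\tilde A}(v)-\gamma x^2\le h_A(v)\le h_{\tilde A}(v)+\gamma(1-2x^2).
\]
If $f_{A,b}$ is spherically convex, adding \eqref{eq:uv} for the pairs $(q^1,q^2)$ and $(q^2,q^1)$ gives $\eta_1+\eta_2\le0$, as in \cite[Theorem~1(iii)]{BN}. Moreover, $h_{\tilde A}(v)\le\ell_b(v)+\gamma x=\ell_{\tilde b}(v)$, which gives \eqref{eq:T2}.

Conversely, $\eta_1+\eta_2\le0$ and \eqref{eq:frame} imply $\ell_{\tilde b}(v)\ge\gamma(1-x)$. Also,
\[
1-2x^2=-x+(1-x)(1+2x)\le-x+3(1-x).
\]
By Theorem~\ref{th:main}(ii), $h_A(v)\le(2+\kappa)\ell_{\tilde b}(v)-\gamma x+3\ell_{\tilde b}(v)=\ell_{b'}(v)$.
\end{proof}

The next proposition shows that in Theorem~\ref{th:main}(i) the constant cannot be lowered and exponentially many test points are needed.

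\begin{proposition}\label{prop:sharp}
Let $K=\R^n_+$ and $b=-2\cdot\one$.
\begin{enumerate}[(i)]
\item For every $C<\kappa$ and all large $n$, there is a rank one matrix $A$ with positive entries such that \eqref{eq:T1} holds but $f_{A,Cb}$ is not spherically convex.
\item Let $C\ge1$ and let $T\subseteq\Sp\cap K$ be finite and nonempty. Suppose that $f_{A,Cb}$ is spherically convex for every positive semidefinite $A$ of rank one with $h_A\le\ell_b$ on $T$. Then $|T|\ge\frac12\exp(n/(4C^2))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\ell(v)=\ip\one v$, and $h_{aa\tp}(v)=\ip av^2$ by \eqref{eq:inter}.

(i) Let $A=aa\tp$ with $a_i=\frac34i^{-1/4}$. For every $J$ we have $\sum_{i\in J}a_i\le|J|^{3/4}$, which is \eqref{eq:T1}. Put $z_i=(n/i)^{1/4}-1\ge0$. Comparison of sums with integrals gives, as $n\to\infty$,
\[
\ip\one z\sim\frac n3,\qquad\|z\|^2\sim\frac n3,\qquad\ip az\sim\frac12n^{3/4}.
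\]
Thus $h(v)/\ell(v)\to3^{3/2}/4=\kappa$ for $v=z/\|z\|$.

(ii) Let $t>\sqrt{2\log(2|T|)}$. For a uniformly random $a\in\{-1,1\}^n$ and $v\in\Sp$, Hoeffding's inequality bounds the probability of $|\ip av|>t$ by $2e^{-t^2/2}$. Hence some $a$ has $|\ip av|\le t$ for all $v\in T$. After a change of sign, it has $k\ge n/2$ positive entries. For $A=aa\tp/t$ we have $h(v)\le|\ip av|\le\ell(v)$ on $T$, so $h\le C\ell$ on $\Sp\cap K$. At $v=a_+/\sqrt k$ this reads $k/t\le C\sqrt k$. Thus $t^2\ge n/(2C^2)$, and we let $t$ decrease to $\sqrt{2\log(2|T|)}$.
\end{proof}

Criteria of any other form face a computational obstruction. For a rational $m\times m$ matrix $X$, let $\|X\|_{2\to4}=\max_{\|\xi\|=1}\|X\xi\|_4$. Barak et al.\ \cite[Theorems~2.5 and~9.4]{BBH} proved that approximating this norm within a factor $1+1/\mathrm{poly}(m)$ is NP-hard. They also proved that no polynomial-time algorithm approximates it within a constant factor, assuming the Exponential Time Hypothesis (ETH), which states that 3-SAT requires exponential time.

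\begin{proposition}\label{prop:hard}
Let $K=\R^n_+$, and consider rational inputs with $A$ positive semidefinite and all components of $b$ negative.
\begin{enumerate}[(i)]
\item Deciding whether $f_{A,b}$ is spherically convex is NP-hard under Turing reductions.
\item Assume ETH and fix $C\ge1$. No polynomial-time algorithm accepts all inputs for which $f_{A,b}$ is spherically convex and rejects all inputs for which $f_{A,Cb}$ is not.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X\ne0$ have rows $x^1,\dots,x^m$, let $\nu=\|X\|_{2\to4}$, and let $R>m$ be an integer. Form a matrix $Y$ and a vector $\beta$ as follows. For each $k\in[m]$, each $j\in[R]$ and each sign, $Y$ receives $j$ copies of the row $\pm x^k$, and the corresponding entries of $\beta$ equal $j$. There are $n=mR(R+1)$ rows. Put $A=YY\tp$ and $b=-2\beta$. The rank of $A$ is at most $m\le n-2$, so $h(v)=\|Y\tp v\|^2$.

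For $t>0$ we have $h(v)/t=\max_\xi(\ip{Y\xi}v-t\|\xi\|^2/4)$. Hence $f_{A,tb}$ is spherically convex if and only if $\ip{Y\xi-\beta}v\le t\|\xi\|^2/4$ for all $\xi$ and all $v\in\Sp\cap K$. This is equivalent to
\[
t\ge\tau:=4\sup_{\xi\ne0}\frac{\|(Y\xi-\beta)_+\|}{\|\xi\|^2}.
\]
Now $\|(Y\xi-\beta)_+\|^2=\sum_k\Psi(|\ip{x^k}\xi|)$, where $\Psi(s)=\sum_{j=1}^Rj(s-j)_+^2$. The function $\Lambda_j(r)=(1-|r-j|)_+$ is a probability density with mean $j$, and $\sum_{j\ge1}j\Lambda_j(r)=r$ for $r\ge0$. By monotonicity and Jensen's inequality,
\[
\int\Lambda_j(r)(s-1-r)_+^2\,dr\le(s-j)_+^2\le\int\Lambda_j(r)(s-r)_+^2\,dr.
\]
Multiplying by $j$ and summing gives $\Psi(s)\le s^4/12$ for $s\ge0$, and $\Psi(s)\ge(s-1)_+^4/12$ for $0\le s\le R$. Choose $\xi$ with $\|X\xi\|_4=\nu\|\xi\|=R$. All entries of $X\xi$ then have modulus at most $R$, and the vector with entries $(|\ip{x^k}\xi|-1)_+$ has $4$-norm at least $R-m$. Therefore
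\[
\Bigl(1-\frac mR\Bigr)^2\frac{2\nu^2}{\sqrt3}\le\tau\le\frac{2\nu^2}{\sqrt3}.
\]

If $M$ is the largest modulus of an entry of $X$, then $M\le\nu\le mM$. With $R=\lceil m/\varepsilon\rceil$ and $0<\varepsilon\le1/2$, an exact test and bisection in $t$ approximate $\nu$ within $1+O(\varepsilon)$, by a reduction polynomial in the input size and $1/\varepsilon$. This proves (i). With $R=2m$, running an algorithm as in (ii) on $(A,tb)$ for successive powers $t$ of $2$ locates $\tau$ within a factor $2C$. It thus approximates $\nu$ within a constant factor, which proves (ii).
\end{proof}

For diagonal matrices there is nevertheless an exact answer in closed form. It uses the following elementary lemma.

\begin{lemma}\label{lem:ast}
Let $\beta\ge\delta\ge\gamma>0$. The inequality
\begin{equation}\label{eq:edge}
\delta(x^2-s^2)+\beta s\ge\gamma x
\end{equation}
holds for all $x,s\ge0$ with $x^2+s^2=1$ if and only if $(\beta+\gamma)^{2/3}+(\beta-\gamma)^{2/3}\ge2\delta^{2/3}$.
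\end{lemma}

\begin{proof}
If $s\le x$, then $\beta s-\gamma x\ge\delta(s-x)\ge\delta(s^2-x^2)$, so \eqref{eq:edge} holds. If $s>x$, put $p=(s-x)/\sqrt2$ and $q=(s+x)/\sqrt2$. These range over $0<p\le q$ with $p^2+q^2=1$, and \eqref{eq:edge} becomes
\[
\frac{\beta+\gamma}q+\frac{\beta-\gamma}p\ge2\sqrt2\,\delta.
\]
By H\"older's inequality, the left side is at least $[(\beta+\gamma)^{2/3}+(\beta-\gamma)^{2/3}]^{3/2}$. This value is attained at $(p/q)^3=(\beta-\gamma)/(\beta+\gamma)$ if $\beta>\gamma$, and is approached as $p\to0$ if $\beta=\gamma$.
\end{proof}

Bolton and N\'emeth characterized the diagonal case when the smallest entry is repeated \cite[Theorem~5]{BN}. They also gave a sufficient condition allowing $b_1>0$ when $d_1<d_2=\dots=d_n$ \cite[Theorem~6]{BN}. The next theorem needs neither assumption. It shows that a positive component of $b$ is tied to each of the others by an arc of an astroid.

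\begin{theorem}\label{th:diag}
Let $K=\R^n_+$ and $A=\diag(d)$, with coordinates ordered so that $d_1\le\dots\le d_n$. Put $\delta_j=d_j-d_1$. Then $f_{A,b}$ is spherically convex if and only if both of the following hold.
\begin{enumerate}[(i)]
\item $b_1\le2\delta_2$, and $b_j\le-2\delta_j$ for all $j\ge2$.
\item If $b_1>0$, then $(b_1-b_j)^{2/3}+(-b_1-b_j)^{2/3}\ge2(2\delta_j)^{2/3}$ for all $j\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=b_1/2$ and $\beta_j=-b_j/2$. Condition \eqref{eq:uv} reads
\[
E:=\sum_{j\ge2}E_j-\gamma v_1\ge0,\qquad\text{where }E_j=\delta_j(u_j^2-v_j^2)+\beta_jv_j.
\]
The pairs $(u,v)=(e^2,e^1)$ and $(e^1,e^j)$ give (i). The pair $u=-se^1+xe^j$, $v=xe^1+se^j$ gives \eqref{eq:edge} for $(\beta_j,\delta_j,\gamma)$. Hence (ii) is necessary by Lemma~\ref{lem:ast}.

Conversely, assume (i) and (ii), and let $v\in\Sp\cap K$ and $u\in\Sp\cap v^\perp$. By (i), every $E_j$ is nonnegative, so we may assume $\gamma v_1>0$. Rescale so that $\gamma=1$. Then $\beta_j\ge\delta_j\ge1$, and \eqref{eq:edge} holds for all $j\ge2$. At $(x,s)=(5/13,12/13)$ it gives $\beta_j\ge\frac5{12}+\frac34\delta_j$. Consequently,
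\begin{equation}\label{eq:small}
E_j\ge\delta_j\bigl(u_j^2-v_j^2+\tfrac34v_j\bigr)+\tfrac5{12}v_j\ge u_j^2-v_j^2+\tfrac76v_j\qquad\text{if }v_j\le\tfrac34.
\end{equation}

Suppose first that $v_j\le3/4$ for all $j\ge2$. Then $\frac76v_j\ge\frac{14}9v_j^2$, and $1-u_1^2\ge v_1^2$ by Bessel's inequality. Thus
\[
E\ge v_1^2+\tfrac59(1-v_1^2)-v_1=\tfrac19(1-v_1)(5-4v_1)\ge0.
\]

Suppose now that $s=v_k>3/4$ for some $k\ge2$. Put $c=\sqrt{1-s^2}\in(0,2/3)$, $J=[n]\setminus\{1,k\}$ and $r=\|v_J\|$. Since $|u_k|\le c$, there are $\psi,\omega\in[0,\pi/2]$ with
\[
v_1=c\cos\psi,\qquad r=c\sin\psi,\qquad|u_k|=c\sin\omega.
\]
By \eqref{eq:edge} at $(c,s)$ and by $\beta_k\ge\delta_k$,
\begin{equation}\label{eq:big}
E_k=\sin^2\omega\,[\delta_k(c^2-s^2)+\beta_ks]+\cos^2\omega\,[\beta_ks-\delta_ks^2]\ge c\sin^2\omega.
\end{equation}
Let $p=(v-se^k)/c$, a unit vector, and let $z=u-u_ke^k+(su_k/c)p$. Then $z$ is orthogonal to $p$ and $e^k$, and $\|z\|=\cos\omega$. Bessel's inequality gives $z_1^2\le\|z\|^2(1-p_1^2)$, so $\|z_J\|\ge\cos\omega\cos\psi$. Hence
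\[
\|u_J\|\ge\|z_J\|-s\sin\omega\sin\psi\ge\cos(\omega+\psi).
\]
It follows that
\begin{equation}\label{eq:angle}
\sin^2\omega+\|u_J\|^2\ge1-\sin\psi.
\end{equation}
Indeed, if $\omega+\psi\le\pi/2$, use the identity $\sin^2\omega+\cos^2(\omega+\psi)=1-\sin\psi\sin(2\omega+\psi)$. Otherwise, use $\sin^2\omega\ge\cos^2\psi$.

Inequality \eqref{eq:small} applies to every $j\in J$. Together with \eqref{eq:big}, \eqref{eq:angle} and $c\le1$, it gives
\[
E\ge c(1-\sin\psi)-r^2+\tfrac76r-v_1=(c-v_1)-r^2+\tfrac16r.
\]
Finally, $c-v_1=r^2/(c+v_1)\ge\frac34r^2$ and $r\le\frac23$, so $E\ge r/6-r^2/4\ge0$.
\end{proof}

\section{Final remarks}

We have shown that, up to an absolute factor in the linear term, spherical convexity of a quadratic function is decided at the points where the linear term is smallest on the faces of the cone, after one cut by a hyperplane. For homogeneous functions, and for diagonal matrices on the orthant, our characterizations involve no such factor. Three questions remain.
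\begin{enumerate}
\item The constant $\kappa$ in Theorem~\ref{th:main}(i) is optimal, but we do not claim this for $2+\kappa$ or $5+\kappa$. What is the best constant in Theorem~\ref{th:main}(ii)?
\item For $b\notin K^\circ$ we need $K\subseteq K^*$ and the representation \eqref{eq:frame}. Is there a comparable criterion for every proper cone and every $b$?
\item On the Lorentz cone the test set in \eqref{eq:T2} consists of the unit vectors of the boundary and at most three further points. Can the condition on the boundary be put in closed form?
\end{enumerate}

\begin{thebibliography}{9}
\bibitem{AV} F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.
\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. \emph{Indiana Univ. Math. J.}, 44:1033--1074, 1995.
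\bibitem{BBH} B. Barak, F. G. S. L. Brand\~ao, A. W. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{Proceedings of STOC}, 2012. Full version: arXiv:1205.4484.
\bibitem{BN} R. Bolton and S. Z. N\'emeth. Why study spherical convexity of non-homogeneous quadratic functions? What makes it surprising? arXiv:2406.04205, 2024.
\bibitem{FN} O. P. Ferreira and S. Z. N\'emeth. On the spherical convexity of quadratic functions. \emph{J. Global Optim.}, 73:537--545, 2019.
\bibitem{FNZ} O. P. Ferreira, S. Z. N\'emeth and J. Zhu. Convexity of non-homogeneous quadratic functions on the hyperbolic space. \emph{J. Optim. Theory Appl.}, 199:1085--1105, 2023.
\bibitem{Ha} G. H. Hardy. A note on two inequalities. \emph{J. London Math. Soc.}, 11:167--170, 1936.
\bibitem{Ro} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
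\bibitem{SW} E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. \emph{J. Math. Mech.}, 8:263--284, 1959.
\end{thebibliography}

\end{document}
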